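# An Exponential Pricing Formula for Smart Grid: Sharp Forecast-Free Guarantees and Best-Response Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time prices steer flexible electricity demand, but large users take their own influence on the price into account. This paper studies a Stackelberg game in which the utility company must fix its pricing formula without forecasts or user data. Each user needs a fixed amount of energy over $T$ slots and consumes between $0$ and $\bar\nu$ per slot. The price is a smooth, increasing, convex curve $p$ of the current residual load.

First, for an exponential curve with rate $K$, we show that the worst-case excess of the equilibrium generation variance over the centralized optimum is exactly $\frac{T^2-1}{12}[\ln(1+K\bar\nu)/K]^2$. This is independent of the number of users and tends to zero as $K$ grows. Second, this value is the smallest possible among curves with $p''\le Kp'$, and within a factor of two of the smallest among curves with exponential growth rate at most $K$. Third, for $T\ge3$, round-robin best responses converge in every instance if and only if the curves in use are all affine, or all exponential with a common additive constant. Every other family of curves admits a periodic orbit, which disproves the conjectured convergence of best responses on parallel links with convex costs.

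## I. Introduction

Demand response (DR) lets a smart grid move flexible consumption to the hours in which wind and solar power are abundant [2]. The usual goal is to keep controllable generation as flat as possible. This can be done in a decentralized way if users follow a prescribed protocol [3], or if their bills are shares of the cost of the whole day [4]. Real-time pricing instead charges one unit price per slot, determined by the conditions in that slot. A large user then holds back consumption in cheap slots to keep them cheap, and the equilibrium is in general inefficient.

Cheng, Chen, Wu and Mu [1] asked which pricing formula is optimal against such users. They found a formula, affine in the flexible load, that flattens generation exactly when certain inequalities hold. It depends on the number of users, their total demand and the future average of the net load, and they quantified the loss caused by mispredicting that average. When the inequalities fail, they search for prices numerically and compute each equilibrium by round-robin best responses.

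Whether these best responses converge is itself an old question, since the users play the parallel-link routing game of Orda, Rom and Shimkin [5]. Convergence is known for two users and for affine prices [6]–[8]. It was conjectured for general convex prices in [8] and is listed as open in [6]. For other dynamics, Ghosh [9] recently found periodic orbits of continuous-time best responses on parallel links with user-specific delays. Harks [10] characterized the stability of regularized Frank–Wolfe dynamics on general strategy sets by a curvature inequality.

This paper asks which formula the company should announce when it knows neither the future nor its users, and when the users must reach the equilibrium on their own. For smooth, increasing, convex curves of the residual load, the contributions are as follows.

- We determine the exact worst-case loss of the exponential formula. It tends to zero as the curve steepens, with no solvability condition of the kind used in [1]. We also bound the loss when users schedule in advance under different, inaccurate beliefs about renewable generation.
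- We prove lower bounds for all curves. No curve is exactly optimal in every instance, and no curve of subexponential growth has a smaller worst-case loss than an affine one. The exponential formula is minimax optimal under a curvature bound, and optimal within a factor of two under a growth bound.
- For at least three slots, we classify the families of curves under which round-robin best responses always converge. There are exactly two kinds, affine and exponential. Any other family can cycle on three slots, with arbitrarily small users and no binding capacity limit.

Several ingredients have precedents. Exponential penalties are classical in online load balancing [11], and they reduce the price of anarchy in unsplittable bottleneck games [12]. Affine and exponential costs also characterize the existence of weighted potentials and pure equilibria in weighted unsplittable congestion games [13], [14]. In those results the exponent is common and the additive constants are free, whereas here the roles are reversed. We also use best-response potentials [15], replacement functions of aggregative games [16], and a standard estimate for block coordinate descent (cf. [17]).

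Section II formulates the problem, Section III states the results, and Section IV proves them. Section V concludes. The proofs of the lemmas are in the Appendix.

## II. Problem Formulation and Assumptions

We use the model of [1], and also allow capacity limits that vary over time. Fix $T\ge2$ and $\bar\nu>0$.

*Demand side:* Each flexible user $i\in\mathcal N=\{1,\dots,n\}$ has a demand $g_i>0$ and chooses a schedule in the nonempty set
$$\Omega_i=\Big\{\nu_i\in\mathbb R^T:\ \sum_t\nu_i(t)=g_i,\ \ 0\le\nu_i(t)\le\nu_i^{\max}(t)\Big\},$$
where $\nu_i^{\max}(t)\le\bar\nu$. Write $\nu_{\mathcal N}=\sum_i\nu_i$. Regular users consume $r(t)$ regardless of the price.

*Supply side:* Renewable generation is $w(t)$. The net load $d(t)=r(t)-w(t)$ may be any real number. Controllable generation covers the residual load
$$c(t)=\nu_{\mathcal N}(t)+d(t).$$
An *instance* consists of an ordered list of users and a vector $d$. It is *basic* if no $\nu_i^{\max}(t)$ depends on $t$, which is the setting of [1].

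*Service side:* A *price curve* is a function $p\in C^2(\mathbb R)$ with $p'>0$ and $p''\ge0$. The company announces a curve $p_t$ for each slot and charges $\pi(t)=p_t(c(t))$. The two levels of the game minimize
$$\textbf{Leader:}\ \ u^l(\nu)=\frac1T\sum_t[c(t)-\bar c]^2,\qquad \textbf{User }i\textbf{:}\ \ u_i^f(\nu)=\sum_t\pi(t)\nu_i(t).$$
The mean $\bar c$ of $c$ does not depend on the schedules. Unless stated otherwise, one curve $p$ is used in all slots, and the users know $d$.

## III. Analysis of Stackelberg Game Model

### A. Equilibrium, Regret and Stability

The bill of user $i$ is strictly convex in $\nu_i$, with partial derivatives
$$m_i(t)=p_t(c(t))+\nu_i(t)\,p_t'(c(t)).\tag{1}$$
Hence best responses are unique. For twice differentiable, strictly increasing, convex prices and strategy sets of the form $\Omega_i$, there is a unique Nash equilibrium $\hat\nu$ [6, Theorem 1].

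The leader chooses $p$ before the instance is known. We measure this choice by its *regret*
$$R(p)=\sup_{\text{instances}}\Big[u^l(\hat\nu)-\min_{\nu\in\prod_i\Omega_i}u^l(\nu)\Big].$$
The benchmark is direct control with full information, so it is at least as good as any Stackelberg equilibrium.

The users adjust their schedules as in [1].

> **Algorithm 1.** Start from any feasible profile $\nu^{(0)}$. In round $k=1,2,\dots$, users $1,\dots,n$ in turn replace their schedules by best responses. Denote the resulting profile by $\nu^{(k)}$.

A nonempty family $\mathcal P$ of price curves is *stable* if Algorithm 1 converges to $\hat\nu$ for every instance, every choice of $p_1,\dots,p_T\in\mathcal P$ and every $\nu^{(0)}$.

### B. Main Results

For $A,K>0$ and $\kappa\in\mathbb R$, consider the formula
$$\pi(t)=\kappa+A\,e^{K[\nu_{\mathcal N}(t)+r(t)-w(t)]}.\tag{2}$$
It uses only quantities metered in slot $t$. Set
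$$B_T=\frac{T^2-1}{12},\qquad \varepsilon_K=\frac{\ln(1+K\bar\nu)}{K}.$$

**Theorem 3.1 (Exponential formula).** Let $p$ be the curve in (2).

i) $R(p)=B_T\varepsilon_K^2$, and the supremum is approached by basic instances.

ii) There is a constant $C_0$, depending on the instance, on $K$ and on $\nu^{(0)}$, such that
$$\|\nu^{(k)}-\hat\nu\|^2\le C_0\Big(1-\frac{2}{2+n^2(1+K\bar\nu)}\Big)^k .$$

iii) Suppose instead that each user fixes a schedule in advance and minimizes its expected bill under its own probability distribution for the net load. Suppose all these distributions are supported within distance $\eta$ of the true $d$ in the maximum norm. Then the equilibrium is still unique, ii) still holds, and the true cost satisfies
$$u^l(\hat\nu)-\min u^l\le B_T(\varepsilon_K+2\eta)^2 .$$

The regret can thus be made arbitrarily small, but only with a steep curve. The next theorem shows that this steepness is necessary. The *growth rate* of $p$ is $\limsup_{c\to\infty}c^{-1}\ln p(c)$. For $K\ge0$, let $\ell_K>0$ solve $\ell_Ke^{K\ell_K}=\bar\nu$.

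**Theorem 3.2 (Lower bounds).** For every price curve $p$, the following hold even if only basic instances are allowed.

i) $R(p)>0$.

ii) If $K>0$ and $p''\le Kp'$, then $R(p)\ge B_T\varepsilon_K^2$.

iii) If $p$ has growth rate at most $K\ge0$, then $R(p)\ge B_T\ell_K^2$. Here $\ell_0=\bar\nu$. For $K>0$ we have $\varepsilon_K^2\le2\ell_K^2$, and $\varepsilon_K/\ell_K\to1$ as $K\to\infty$.

If all instances are allowed, the bounds in ii) and iii) also hold for any fixed formula $\pi(t)=\pi(\nu_{\mathcal N}(t),r(t),w(t))$. It suffices that, for one pair $(r_0,w_0)$, the function $\pi(\cdot,r_0,w_0)$ agrees on $[0,\infty)$ with a price curve satisfying the respective hypothesis.

Table I compares the bounds.

**Table I.** Regret as a fraction of $B_T\bar\nu^2$, the regret of an affine curve.

| $K\bar\nu$ | 1 | 5 | 10 | 50 |
|---|---|---|---|---|
| Formula (2) | 0.480 | 0.128 | 0.057 | 0.0062 |
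| Lower bound for growth rate $\le K$ | 0.322 | 0.070 | 0.030 | 0.0033 |

Many other steep curves might have small regret. Stability singles out the exponential ones.

**Theorem 3.3 (Classification of stable families).** Let $T\ge3$. A family $\mathcal P$ is stable if and only if one of the following holds.

a) Every curve in $\mathcal P$ is affine.

b) There is one $\kappa\in\mathbb R$ such that every curve in $\mathcal P$ has the form $\kappa+Ae^{Kc}$, where $A,K>0$ may depend on the curve.

In both cases the convergence is geometric. If neither holds, there are curves in $\mathcal P$ and a basic instance with $g_i<\nu_i^{\max}=\bar\nu$ for all $i$, in which Algorithm 1 has a nonconstant periodic orbit using only three slots.

**Corollary 3.1.** Let $T\ge3$. Affine curves have regret $B_T\bar\nu^2$. A single curve is both stable and of strictly smaller regret if and only if it has the form (2).

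*Remark 1:* The constants $A$ and $\kappa$ do not affect the equilibrium, so they remain free for setting the revenue. On a fixed load range, a larger $K$ forces price differences of very different orders of magnitude. Theorem 3.2 shows that this cannot be avoided if the regret is to be small in all instances.

*Remark 2:* The capacity limits never bind in the cycling instances, so these are routing games on three parallel links with delays common to all users. For example, $p(c)=\ln(1+e^c)$ admits a cycle. The construction uses the curves only near three chosen loads, together with convexity of the bills. It therefore also applies to $p(c)=-1/c$ on $c<0$, which is the M/M/1 delay with link capacities $-d(t)$. The number of users and their order are chosen by the construction. We do not claim that the orbit is attracting.

## IV. Proofs of Main Results

Call $(s,t)$ a *move* of user $i$ at $\nu_i$ if $\nu_i(s)>0$ and $\nu_i(t)<\nu_i^{\max}(t)$. By the Karush–Kuhn–Tucker conditions, $\nu_i$ minimizes a differentiable convex function $f$ on $\Omega_i$ if and only if
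$$\partial_sf(\nu_i)\le\partial_tf(\nu_i)\quad\text{for every move }(s,t).\tag{3}$$
This condition depends only on the order of the partial derivatives. It is unchanged if one strictly increasing function is applied to all of them.

### A. Proof of Theorem 3.1

**Lemma 4.1.** Suppose each bill is convex in the user's own schedule, and a strictly increasing function $\varphi$ transforms the marginal bills into
$$\varphi(m_i(t))=\alpha_tc(t)+\beta_{it}+\psi_t(\nu_i(t)).\tag{4}$$
Here $\beta_{it}$ are constants, $0<\alpha_-\le\alpha_t\le\alpha_+$, and $\psi_t'\ge\mu>0$ on $[0,\bar\nu]$. Then the equilibrium is unique, and
$$\|\nu^{(k)}-\hat\nu\|^2\le C_0\Big(\frac{Q}{1+Q}\Big)^k,\qquad Q=\frac{n^2\alpha_+^2}{2\mu\alpha_-}.$$

**Lemma 4.2.** If a feasible profile $\nu$ satisfies $c(s)-c(t)\le\delta$ for every move $(s,t)$ of every user, where $\delta\ge0$, then $u^l(\nu)-\min u^l\le B_T\delta^2$.

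These lemmas are proved in Appendices A and B.

*Proof of Theorem 3.1:* We treat iii), which contains the case $\eta=0$. Let $\tilde d$ be the random net load in the belief of user $i$, and put
$$e_i(t)=K^{-1}\ln\mathbb E_i\,e^{K[\tilde d(t)-d(t)]}\in[-\eta,\eta].$$
The expected bill is $\kappa g_i+A\sum_t\nu_i(t)e^{K[c(t)+e_i(t)]}$. Its marginal values, counting $\kappa$ as part of the price, satisfy
$$\frac1K\ln\frac{m_i(t)-\kappa}{A}=c(t)+e_i(t)+\frac1K\ln\big(1+K\nu_i(t)\big).\tag{5}$$
This is (4) with $\alpha_t=1$ and $\mu=1/(1+K\bar\nu)$. Lemma 4.1 gives uniqueness and ii).

The last term of (5) lies in $[0,\varepsilon_K]$. By (3), every move at the equilibrium has $c(s)-c(t)\le\varepsilon_K+2\eta$. Lemma 4.2 now gives iii) and the upper bound in i). The matching lower bound is Theorem 3.2 ii). ∎

### B. Proof of Theorem 3.2

Fix $0<a<a'<\bar\nu$ and $y_1=0$. Define an increasing sequence by
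$$p(y_{k+1})=p(y_k)+a\,p'(y_k).\tag{6}$$
By convexity, the gaps $z_k=y_{k+1}-y_k$ lie in $(0,a]$. Also $y_k\to\infty$, because each step raises the price by at least $ap'(0)$. The variance of $T$ consecutive terms is
$$V_k=\frac1{T^2}\sum_{0\le u<v<T}(y_{k+v}-y_{k+u})^2.\tag{7}$$
Note that $T^{-2}\sum_{0\le u<v<T}(v-u)^2=B_T$.

**Lemma 4.3.** For every $k$ there is a basic instance with equilibrium load $c(t)=y_{k+t-1}$ in which a constant load is feasible. Its regret is therefore $V_k$. If $p'(y_{j+1})/p'(y_j)\le\Theta$ for $k\le j\le k+T-2$, the number of users can be bounded in terms of $\Theta,T,a,a',\bar\nu$ alone.

The proof is in Appendix C.

*Proof of Theorem 3.2:* Part i) follows from $V_1>0$.

ii) The curvature bound gives $p(y+z)-p(y)\le p'(y)(e^{Kz}-1)/K$ for $z\ge0$. By (6), $z_k\ge K^{-1}\ln(1+Ka)$. Insert this in (7) and let $a\uparrow\bar\nu$.

iii) Since $p'(c)\le p(c+1)-p(c)$, we have $\ln p'(c)\le Kc+o(c)$ as $c\to\infty$. Convexity and (6) give $ap'(y_k)\le z_kp'(y_{k+1})$. Let $\bar z_M$ be the mean of $z_1,\dots,z_M$. Taking logarithms, summing, and applying Jensen's inequality yields
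$$\ln\frac a{\bar z_M}\le\frac1M\ln\frac{p'(y_{M+1})}{p'(y_1)}\le K\bar z_M+o(1).\tag{8}$$
Hence $\liminf\bar z_M\ge\ell$, where $\ell e^{K\ell}=a$. The mean of $y_{k+v}-y_{k+u}$ over $k\le M$ is $(v-u)\bar z_M+O(1/M)$. Applying Jensen's inequality to (7), we get
$$\liminf_{M\to\infty}\frac1M\sum_{k\le M}V_k\ge B_T\ell^2.\tag{9}$$
Lemma 4.3 and $a\uparrow\bar\nu$ give the bound.

To compare the constants, put $W=K\ell_K$. Then $\varepsilon_K/\ell_K=\ln(1+We^W)/W$, which tends to $1$ as $K\to\infty$. In the expansion
$$e^{\sqrt2W}-1-We^W=\sum_{j\ge1}\frac{2^{j/2}-j}{j!}W^j,$$
only the cubic coefficient is negative, and it exceeds $-0.03$. The terms of degrees one and five sum to at least $0.41W+0.005W^5\ge0.09W^3$. The expansion is therefore nonnegative, so $\varepsilon_K\le\sqrt2\,\ell_K$.

Finally, consider a general formula. Keep $(r,w)=(r_0,w_0)$ in all slots, and let $p$ be the corresponding curve of $\nu_{\mathcal N}$. Call $k$ *good* if the ratio condition of Lemma 4.3 holds.

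For good $k$, the flexible load in that lemma is bounded independently of $k$. For large good $k$, the vector $d$ of the lemma is therefore nonnegative. Replace it by additional users, each available in one slot only and with demand at most $\bar\nu$. The resulting instance has regret $V_k$.

Under the hypothesis of ii), every $k$ is good for $\Theta=e^{K\bar\nu}$. Under that of iii), all slope ratios are at least one, so (8) shows that the indices that are not good have upper density at most $TK\bar\nu/\ln\Theta$. Since $V_k\le B_T\bar\nu^2$, omitting them changes (9) by an amount that vanishes as $\Theta\to\infty$. ∎

### C. Proofs of Theorem 3.3 and Corollary 3.1

The cycle consists of small oscillations around a load $c^\circ\in\mathbb R^3$. Given curves $p_1,p_2,p_3$, write
$$P_t=p_t(c_t^\circ),\qquad\rho_t=\frac1{p_t'(c_t^\circ)},\qquad h_t=\frac{p_t''(c_t^\circ)}{p_t'(c_t^\circ)^2},$$
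$$a_t(\lambda)=1+(\lambda-P_t)h_t,\qquad g(\lambda)=\sum_{t=1}^3\rho_t(\lambda-P_t)_+ .$$

**Lemma 4.4.** If $\mathcal P$ satisfies neither a) nor b), one can choose $p_1,p_2,p_3\in\mathcal P$, $c^\circ$ and $\lambda^*$ such that

1. $\max(P_1,P_2)<P_3<\lambda^*$ and $g(\lambda^*)<\bar\nu$;
2. $a_1/a_2$ has nonzero derivative on $(\max(P_1,P_2),\infty)$;
3. $a_1(\lambda^*)\ne a_2(\lambda^*)$.

A user of *type* $\lambda$ has demand $g(\lambda)$ and limit $\bar\nu$. We use *small* types $\lambda\in(\max(P_1,P_2),P_3)$ and the single *large* type $\lambda^*$. For $c\in\mathbb R^3$, define
$$\chi_\lambda(c)_t=\frac{(\mu-p_t(c_t))_+}{p_t'(c_t)},\tag{10}$$
where $\mu$ is the unique number for which the entries sum to $g(\lambda)$. By (1) and (3), a user with schedule $\chi_\lambda(c)$ is best responding whenever the residual load, including that schedule, equals $c$.

**Lemma 4.5.** In the setting of Lemma 4.4, there are types $\lambda_1,\dots,\lambda_n$, a period $N$, and $N$-periodic sequences $(c_j^k)_{k\in\mathbb Z}$ in $\mathbb R^3$ for $0\le j\le n$, such that $c_n^k$ is not constant in $k$ and
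$$c_0^k=c_n^{k-1},\qquad c_j^k-c_{j-1}^k=\chi_{\lambda_j}(c_j^k)-\chi_{\lambda_j}(c_j^{k-1})\quad(1\le j\le n).\tag{11}$$

These lemmas are proved in Appendices D and E.

*Proof of Theorem 3.3:* In case a), write $p_t(c)=\alpha_tc+\beta_t$. Then (4) holds with $\varphi(m)=m$ and $\psi_t(x)=\alpha_tx$. In case b), write $p_t(c)=\kappa+A_te^{K_tc}$. Then
$$\ln(m_i(t)-\kappa)=K_tc(t)+\ln A_t+\ln(1+K_t\nu_i(t)),$$
which is again (4). Lemma 4.1 gives geometric convergence in both cases.

Otherwise, take the sequences of Lemma 4.5 and set $\nu_j^{(k)}=\chi_{\lambda_j}(c_j^k)$. Summing (11) over $j$ shows that
$$d:=c_n^k-\sum_j\nu_j^{(k)}$$
does not depend on $k$. Take this $d$ as the net load. Induction on $j$ in (11) gives
$$c_j^k=d+\sum_{i\le j}\nu_i^{(k)}+\sum_{i>j}\nu_i^{(k-1)}.$$
Thus $c_j^k$ is the residual load just after user $j$ moves in round $k$, and $\nu_j^{(k)}$ is the best response of that user. So $(\nu^{(k)})$ is a nonconstant periodic orbit of Algorithm 1.

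If $T>3$, give each further slot a net load so large that its price exceeds all of the finitely many values of $\mu$ along the orbit. No user enters these slots. ∎

*Proof of Corollary 3.1:* For an affine curve, (3) gives $c(s)-c(t)\le\bar\nu$ for every move at the equilibrium. Lemma 4.2 and Theorem 3.2 iii) with $K=0$ give $R(p)=B_T\bar\nu^2$. The rest follows from Theorems 3.1 and 3.3, since $\varepsilon_K<\bar\nu$. ∎

## V. Conclusion

Against users with fixed demands and bounded nonnegative consumption, an exponential price approaches the centralized optimum without forecasts or user data. Its regret is optimal for its curvature and nearly optimal for its growth rate. With at least three slots, it is also the only non-affine price curve under which round-robin best responses always converge.

The analysis does not cover storage that sells energy back, or users who revise their schedules as the weather is revealed. The logarithmic transformation (5) does not directly apply in either case. The smallest number of users that can produce a cycle also remains to be determined.

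## Appendix

### A. Proof of Lemma 4.1

Define
$$\Phi(\nu)=\frac12\sum_t\alpha_tc(t)^2+\sum_{i,t}\Big[\beta_{it}\nu_i(t)+\int_0^{\nu_i(t)}\psi_t(x)\,dx\Big].$$
Its partial derivatives are the right-hand sides of (4). By (3), a best response is exactly a minimizer of $\Phi$ over the user's own block. Since $\Phi$ is differentiable and $\mu$-strongly convex on a product of convex sets, its minimizer $\hat\nu$ is the unique equilibrium.

Let $E_k=\Phi(\nu^{(k)})-\Phi(\hat\nu)$ and $\Delta_i=\nu_i^{(k+1)}-\nu_i^{(k)}$. In each block $\Phi$ is $\alpha_-$-strongly convex, so
$$E_k-E_{k+1}\ge\frac{\alpha_-}2\sum_i\|\Delta_i\|^2.$$

Just after user $i$ moves, the gradient of block $i$ has nonnegative inner product with $\hat\nu_i-\nu_i^{(k+1)}$. During the rest of the round, this gradient changes by $f_i=\operatorname{diag}(\alpha_t)\sum_{j>i}\Delta_j$. Strong convexity at $\nu^{(k+1)}$ therefore gives
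$$-E_{k+1}\ge\sum_i\Big[\langle f_i,\hat\nu_i-\nu_i^{(k+1)}\rangle+\frac\mu2\|\hat\nu_i-\nu_i^{(k+1)}\|^2\Big]\ge-\frac1{2\mu}\sum_i\|f_i\|^2 .$$
By Cauchy–Schwarz, $\sum_i\|f_i\|^2\le\frac12\alpha_+^2n^2\sum_j\|\Delta_j\|^2$. Hence $E_{k+1}\le Q(E_k-E_{k+1})$. Since $\|\nu^{(k)}-\hat\nu\|^2\le2E_k/\mu$, the claim holds with $C_0=2E_0/\mu$. ∎

### B. Proof of Lemma 4.2

Sort the slots by $c(t)$, and cut the list wherever consecutive values differ by more than $\delta$. Let $\tilde c(t)$ be the mean of $c$ over the cluster containing $t$.

No move leads from a higher cluster to a lower one. By (3), each $\nu_i$ minimizes $\langle\tilde c,\cdot\rangle$ on $\Omega_i$. Thus any feasible residual load $c+h$ satisfies $\langle\tilde c,h\rangle\ge0$, and
$$\|c\|^2-\|c+h\|^2\le-2\langle c-\tilde c,h\rangle-\|h\|^2\le\|c-\tilde c\|^2.$$
A cluster of $k$ slots has consecutive gaps at most $\delta$, so it contributes at most $k\frac{k^2-1}{12}\delta^2\le kB_T\delta^2$ to the last expression. Sum over the clusters and divide by $T$, noting that $c$ and $c+h$ have the same mean. ∎

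### C. Proof of Lemma 4.3

Relabel the $T$ terms as $y_1,\dots,y_T$. For $1\le j<T$, put $\lambda_j=p(y_j)+a'p'(y_j)$. Let $x_j(t)$ be the number $(\lambda_j-p(y_t))/p'(y_t)$ truncated to $[0,\bar\nu]$.

For each $j$, take $Z$ users with limit $\bar\nu$ and demand $\sum_tx_j(t)$. Set $d(t)=y_t-Z\sum_jx_j(t)$. The schedules $x_j$ produce the load $y$ and satisfy (3), so they form the equilibrium. By (6),
$$x_j(j)=a'<\bar\nu,\qquad x_j(j+1)=(a'-a)\frac{p'(y_j)}{p'(y_{j+1})}>0.$$

Let $\bar y$ be the mean of $y$, and let $F_j=\sum_{t\le j}(\bar y-y_t)\in[0,T^2\bar\nu]$. If each user of group $j$ shifts $F_j/Z$ from slot $j+1$ to slot $j$, the load becomes $\bar y$ in every slot. These shifts are feasible for large $Z$. Under the ratio condition it suffices that
$$T^2\bar\nu/Z\le\min\{\bar\nu-a',\,(a'-a)/\Theta\}.\qquad∎$$

### D. Proof of Lemma 4.4

Define
$$\kappa_p(c)=p(c)-\frac{p'(c)^2}{p''(c)},$$
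with value $-\infty$ where $p''(c)=0$. If this equals $-\infty$ for all $p\in\mathcal P$ and all $c$, then a) holds. If it equals one finite constant $\kappa$ throughout, then $p>\kappa$ and $(\ln(p-\kappa))''=0$ for every $p\in\mathcal P$, so b) holds. Two cases remain.

- Some $\kappa_p$ is not locally constant at some point $c_1^\circ$. Take $p_1=p_2=p$ and $c_2^\circ$ arbitrarily close to $c_1^\circ$, with a different value of $\kappa_p$.
- Each $\kappa_p$ is constant, but two curves $p_1,p_2$ have different constants. Both curves tend to $+\infty$, so we can choose $c_1^\circ,c_2^\circ$ with $P_1=P_2$.

In either case take $p_3=p_1$, choose $P_3$ slightly above $\max(P_1,P_2)$, and choose $\lambda^*$ slightly above $P_3$. The numbers $\rho_t$ stay bounded while the price differences can be made arbitrarily small. This gives property 1.

Next,
$$a_1'a_2-a_1a_2'=h_1-h_2+h_1h_2(P_1-P_2).$$
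If both $h_t$ are positive, this equals $h_1h_2[\kappa_{p_1}(c_1^\circ)-\kappa_{p_2}(c_2^\circ)]\ne0$. Otherwise exactly one $h_t$ is zero, and it is again nonzero. This proves property 2. By strict monotonicity, $a_1=a_2$ holds for at most one $\lambda>P_3$, and we choose $\lambda^*$ to avoid it. ∎

### E. Proof of Lemma 4.5

Each user acts as a filter on periodic load sequences. We arrange the small users to amplify oscillations and the large users to damp them, so that exactly one frequency passes through a full round unchanged.

*Step 1: Linearization.* At $c^\circ$, the multiplier in (10) is $\mu=\lambda$. The support $S$ of $\chi_\lambda$ is $\{1,2\}$ for small types and $\{1,2,3\}$ for the large type, and it is locally constant. Hence $\chi_\lambda(c)$ is $C^1$ in $(\lambda,c)$ nearby. Its derivative in $c$ at $c^\circ$ is $-H_\lambda$, where
$$(H_\lambda v)_t=a_tv_t-\rho_t\frac{\sum_{s\in S}a_sv_s}{\sum_{s\in S}\rho_s}\quad(t\in S),\qquad(H_\lambda v)_t=0\quad(t\notin S).$$
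We work on the plane $V=\{v:v_1+v_2+v_3=0\}$, with coordinates $(v_1,v_3)$ and the Euclidean norm in these coordinates.

For a small type,
$$H_\lambda=\gamma\begin{pmatrix}1&-\sigma\\0&0\end{pmatrix},\qquad\gamma=\frac{\rho_2a_1+\rho_1a_2}{\rho_1+\rho_2},\qquad\sigma=-\frac{\rho_1a_2}{\rho_2a_1+\rho_1a_2}.\tag{12}$$
Here $\gamma\ge1$ is affine in $\lambda$, and $|\sigma|<1$. Property 2 gives $\sigma'(\lambda)\ne0$.

For the large type, write $H^*=H_{\lambda^*}$. For $u,v\in V$,
$$\sum_t u_t(H^*v)_t/\rho_t=\sum_ta_tu_tv_t/\rho_t .$$
So $H^*$ is self-adjoint and positive definite for the inner product $\sum_tu_tv_t/\rho_t$. Its lower-left entry is $\rho_3(a_2-a_1)/\sum_t\rho_t$, which is nonzero by property 3. Therefore
$$H^*=\gamma_1\Pi_1+\gamma_2\Pi_2,\qquad0<\gamma_1<\gamma_2,$$
with spectral projections satisfying $(\Pi_1)_{21}=-(\Pi_2)_{21}\ne0$.

*Step 2: The map of one round.* Let $N\ge5$ and $\theta=2\pi/N$. Let $\mathcal W$ be the space of $N$-periodic sequences in $V$ with mean zero, with the $\ell^2$ norm. Define $G_\lambda:\mathcal W\to\mathcal W$ by
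$$G_\lambda(v)^k=v^k-\chi_\lambda(c^\circ+v^k)+\chi_\lambda(c^\circ+v^{k-1}).$$
With $c_j^k=c^\circ+v_j^k$, the second equation of (11) reads $v_{j-1}=G_{\lambda_j}(v_j)$.

We have $G_\lambda(0)=0$. On the Fourier mode $e^{\mathrm ilk\theta}$, the derivative at $0$ acts as $I+s_lH_\lambda$, where $s_l=1-e^{-\mathrm il\theta}$. Since $|s_l|^2=2\operatorname{Re}s_l$, for every $\gamma\ge0$ we have
$$|1+s_l\gamma|^2=1+\gamma(1+\gamma)|s_l|^2\ge1.\tag{13}$$
The derivative is thus invertible. So $G_\lambda$ has a local inverse near $0$ that is $C^1$ in $(\lambda,v)$.

Let $(\mathsf Sv)^k=v^{k-1}$. It suffices to find a nonzero fixed point of
$$F=G_{\lambda_n}^{-1}\circ\dots\circ G_{\lambda_1}^{-1}\circ\mathsf S .$$
On mode $l$, its derivative at $0$ is
$$M_l=e^{-\mathrm il\theta}(I+s_lH_{\lambda_n})^{-1}\cdots(I+s_lH_{\lambda_1})^{-1}.$$

*Step 3: The small users.* Fix a small type $\lambda_0$ and put $J=\lfloor\pi/(2\gamma(\lambda_0)\theta)\rfloor$. By (12), a block of $J$ consecutive users of small type $\lambda$ contributes the matrix
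$$\begin{pmatrix}\zeta&(1-\zeta)\sigma(\lambda)\\0&1\end{pmatrix},\qquad\zeta=(1+s_l\gamma(\lambda))^{-J},\qquad|\zeta|\le1.\tag{14}$$
For $l=1$ and $N\to\infty$, uniformly for $\lambda$ near $\lambda_0$,
$$\zeta\to\exp\Big(-\frac{\mathrm i\pi\gamma(\lambda)}{2\gamma(\lambda_0)}\Big).$$

For small $\alpha\in\mathbb R^2$, form a *group* of four blocks with types
$$\lambda_0+\alpha_1,\quad\lambda_0+\alpha_2,\quad\lambda_0-\alpha_1,\quad\lambda_0-\alpha_2,$$
in this order. Let $\zeta_1,\dots,\zeta_4$ be their limiting values of $\zeta$, and $\sigma_1,\dots,\sigma_4$ their values of $\sigma$. Since $\gamma$ is affine, $\zeta_1\zeta_2\zeta_3\zeta_4=1$. The limiting matrix of the group on mode $1$ is therefore
$$U(b)=\begin{pmatrix}1&b\\0&1\end{pmatrix},\qquad b=\sum_{j=1}^4\Big(\prod_{j'>j}\zeta_{j'}\Big)(1-\zeta_j)\big[\sigma_j-\sigma(\lambda_0)\big].$$
Subtracting $\sigma(\lambda_0)$ is allowed because the coefficients sum to $1-\zeta_1\zeta_2\zeta_3\zeta_4=0$.

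At $\alpha=0$ every $\zeta_j$ equals $-\mathrm i$, so
$$b=2(1+\mathrm i)\,\sigma'(\lambda_0)\,(\mathrm i\alpha_1-\alpha_2)+O(|\alpha|^2).$$
As $\sigma'(\lambda_0)\ne0$, the map $\alpha\mapsto b$ has a continuous inverse on a complex disc $|b|\le b_0$ with $b_0>0$.

Start each round with $m$ identical groups, parametrized by $\beta=mb$ with $|\beta|\le mb_0$. Let $A_l(\beta)$ be their matrix on mode $l$. For fixed $m$,
$$A_1(\beta)\to U(\beta)\ \text{ uniformly in }\beta,\qquad\|A_l(\beta)\|\le9m\ \text{ for all }l\text{ and }N.\tag{15}$$
For the norm bound, note that a product of $4m$ matrices (14) is triangular, with diagonal entries of modulus at most $1$ and off-diagonal entry of modulus at most $8m$.

*Step 4: The large users.* End each round with $J^*=\lfloor2L/\theta^2\rfloor$ large users, where $L$ is a large constant. Then $M_l=D_lA_l(\beta)$, with
$$D_l=e^{-\mathrm il\theta}\sum_{j=1}^2(1+s_l\gamma_j)^{-J^*}\Pi_j .$$
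Put $\Gamma_j=\gamma_j(1+\gamma_j)$. Below, $C$ denotes constants that do not depend on $L$, $m$ or $N$.

By (13), the two coefficients in $D_1$ have moduli tending to $e^{-L\Gamma_1}$ and $e^{-L\Gamma_2}$. Along a subsequence of $N$, $D_1$ converges to a matrix $D$. Since $\Gamma_1<\Gamma_2$, for large $L$ we have
$$\|D\|\le Ce^{-L\Gamma_1},\qquad|D_{21}|\ge C^{-1}e^{-L\Gamma_1}.\tag{16}$$
For $2\le l\le N-2$ we have $|s_l|\ge|s_2|=2\sin\theta$. Hence, for large $N$,
$$\|D_l\|\le Ce^{-4L\Gamma_1}.\tag{17}$$

Consider the affine map of $(y,\beta)\in\mathbb C^2$ given by
$$\Lambda(y,\beta)=DU(\beta)\binom y1-\binom y1 .$$
Its linear part $\Lambda_0$ has determinant $-D_{21}\ne0$. Its unique zero satisfies
$$y^*+\beta^*=\frac{1-D_{22}}{D_{21}},\qquad y^*=D_{11}(y^*+\beta^*)+D_{12}.$$
By (16), $|\beta^*|\le Ce^{L\Gamma_1}$. We can therefore choose $m\le Ce^{L\Gamma_1}$ so that the disc $|\beta-\beta^*|\le1$ lies within $|\beta|\le mb_0$.

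By (15) and (17), $\|M_l\|\le Ce^{-3L\Gamma_1}$ for $2\le l\le N-2$. Fix $L$ so large that this is at most $1/2$. This also fixes $m$, $D$ and the subsequence.

*Step 5: An exact periodic orbit.* Let $\mathcal W'\subset\mathcal W$ be the real subspace formed by the modes $2,\dots,N-2$. Consider the compact convex set
$$\mathcal B=\{(y,\beta,u)\in\mathbb C^2\times\mathcal W':\ |y-y^*|\le1,\ |\beta-\beta^*|\le1,\ \|u\|\le1\}.$$
For a point of $\mathcal B$ and a small $\tau>0$, put
$$v^k=\tau\Big[\operatorname{Re}\Big(e^{\mathrm ik\theta}\binom y1\Big)+u^k\Big].$$
Apply the map $F$ with parameter $\beta$, and decompose the result as
$$F(v)^k=\tau\big[\operatorname{Re}(e^{\mathrm ik\theta}f)+\tilde u^k\big],\qquad f\in\mathbb C^2,\quad\tilde u\in\mathcal W'.$$
Both $f$ and $\tilde u$ are continuous on $\mathcal B$. For fixed $N$ and $\tau\to0$, Step 4 and Parseval's identity give, uniformly on $\mathcal B$,
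$$f=M_1(\beta)\binom y1+o(1),\qquad\|\tilde u\|\le\tfrac12+o(1).$$

Define
$$\Psi(y,\beta,u)=\Big(\binom y\beta-\Lambda_0^{-1}\Big[f-\binom y1\Big],\ \tilde u\Big).$$
Its first component equals
$$\binom{y^*}{\beta^*}-\Lambda_0^{-1}\Big[f-DU(\beta)\binom y1\Big].$$
Along the subsequence, $M_1(\beta)\to DU(\beta)$ uniformly. Choose $N$ large and then $\tau$ small. Then $\Psi$ maps $\mathcal B$ into itself, and Brouwer's theorem gives a fixed point.

At this point $f=\binom y1$ and $\tilde u=u$, so $F(v)=v$. The first Fourier mode of $v$ is nonzero, so $v$ is not constant. Setting $v_0=\mathsf Sv$, $v_j=G_{\lambda_j}^{-1}(v_{j-1})$ and $c_j^k=c^\circ+v_j^k$ gives (11). ∎
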